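# MatchSAg: Per-User Privacy With and Without Bandwidth Expansion in One-Round Secure Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Masking makes a quantized model update longer. HeteroSAg limits this bandwidth expansion by aggregating in small groups, at the price of revealing the group sums. We ask how far this trade-off can be improved by one-round protocols with arbitrary correlated keys. The updates are independent, and privacy is measured by the mutual information between one user's update and the server's whole view.

If the server must decode the exact sum, we determine the optimal trade-off for heterogeneous quantizers, in the limit of long i.i.d. updates and large groups. The leakage at $R$ bits per coordinate is always positive. It decays as $4^{-R}$, against $2^{-R}$ for HeteroSAg.

Our main result is that this barrier can disappear when the server accepts noise comparable to the quantization noise. For one-bit updates, our scheme *MatchSAg* sends one bit per coordinate and has at most $4+\epsilon$ times the worst-case variance of quantization alone. Against a server that colludes with no user, its per-user leakage tends to zero as the number of users grows and the bias of the bits vanishes. The factor 4 is optimal among coordinate-wise one-bit protocols whose possible transcripts are equally likely. The scheme uses Ruzsa–Szemerédi graphs, and we prove that a natural subclass of these protocols requires them. Its guarantee is asymptotic, and it does not hide the updates jointly.

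## 1 Introduction

In federated learning (FL), a server trains a model by repeatedly summing the local updates of $N$ users. Each user quantizes its update to save bandwidth and masks it to protect its data. These two steps interfere. The secure aggregation protocol SecAgg [2] masks modulo a number large enough to hold the sum, so a one-bit coordinate costs about $\log N$ bits. This *bandwidth expansion* undoes most of the benefit of aggressive quantization [3].

Elkordy and Avestimehr [1] introduced HeteroSAg, which runs SecAgg on segments of the updates within small sets of users. Users can then have different quantizers, and the expansion depends only on the size of these sets. In exchange, the server sees many partial sums. This leaves two questions.

- **(Exact aggregation)** How little can a user leak at a given rate? Can fast users help slow ones?
- **(Noisy aggregation)** Quantization already makes the sum noisy. If comparable additional noise is acceptable, does privacy need any expansion?

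### 1.1 Main contributions

We consider one-round protocols and independent updates. The leakage $L_i$ is the information, per coordinate, that the server obtains about the quantized update of user $i$.

1. **The limit of exact aggregation (Theorem 1).** For i.i.d. coordinates, every protocol that decodes the exact sum has $L_i\ge\Lambda(R_i)>0$. Here $R_i$ is the rate of user $i$, and the single-letter function $\Lambda$ depends only on that user's distribution. All users attain the bound simultaneously in the limit of long updates and large groups. We find the exact constant in $\Lambda(R)=\Theta(4^{-R})$.

2. **Vanishing leakage with no expansion (Theorem 2).** For one-bit updates, MatchSAg sends one bit per coordinate. On every input it gives an unbiased estimate of the sum with added variance at most $(3+\epsilon)N$. For uniform bits and no collusion, $L_i\le N^{-c/\log\log N}$. The leakage still vanishes when the bits have vanishing bias. With a constant number $R\ge2$ of bits, the added variance falls to $(\frac1{R-1}+\epsilon)N$.

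3. **Optimality (Theorems 3 and 4).** For uniform bits, we determine the asymptotic trade-off between accuracy and the server's guessing advantage. This holds among coordinate-wise one-bit protocols whose possible transcripts are equally likely, and it shows that the constant 3 is optimal there. If the transcript is uniform whichever users contribute, the optimal leakage is governed in both directions by the Ruzsa–Szemerédi problem.

4. **The role of the threat model (Theorem 5).** Suppose the server holds the keys of a constant fraction of the users. For uniform bits, no coordinate-wise protocol then has constant rate, variance $O(N)$ and vanishing leakage.

### 1.2 Related works

Our leakage metric is that of Elkordy et al. [4], who bound it by $O(1/N)$, under distributional assumptions, when only the total sum is revealed. Our model is a leaky version of private simultaneous messages [5].

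The closest lower bound is due to Chen et al. [6]. They show that each message of a perfectly secure protocol has entropy at least that of the sum, and they give a rate–distortion version. Theorem 1 treats exact decoding at an arbitrary level of leakage. Much of the information-theoretic literature concerns sums in a finite field, where the sum has the same alphabet as the inputs and this expansion does not arise. Examples are [7] and the study of leakage in [8].

Additive noise that cancels in the aggregate is a known privacy tool [9, 10]. The achievability part of Theorem 1 combines it with source coding. Its asymptotic part uses the monotonicity of entropy increments of Kaimanovich and Vershik [11].

Graphs made of large induced matchings originate in [12]. Our Lemma 1 is a variant of the construction of Fischer et al. [13], as refined by Goel, Kapralov and Khanna [14], and we claim no new bound on such graphs. They have been used for shared channels [15] and coded caching [16]. Here we keep the choice of matching secret and use it to hide inputs.

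## 2 Background

**Quantization and masking.** A $K$-level stochastic quantizer rounds each coordinate without bias to $r_1+\Delta X$, where $X\in\{0,\dots,K-1\}$. When $s$ users run SecAgg, each sends its index plus a mask, modulo $s(K-1)+1$. The server learns the sum of the $s$ indices. HeteroSAg does this on every segment, for single groups and for pairs of groups. The expansion factor of a protocol with $R$ bits per coordinate is $R/\log K$. As in [1], the cost of distributing keys is not counted. Logarithms are to base 2.

**Induced matchings.** A matching is *induced* if no other edge joins two vertices that it covers. Consider bipartite graphs with $N$ vertices on each side that are edge-disjoint unions of $t$ induced matchings, each with at least $cN$ edges. Let $\mathrm{RS}(N,c)$ be the largest possible $t$. Ruzsa and Szemerédi [12] proved that $\mathrm{RS}(N,c)=o(N)$ for every fixed $c>0$.

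## 3 Problem Formulation

### 3.1 System model

The users form groups $\mathcal S_0,\dots,\mathcal S_{G-1}$ of sizes $N_0,\dots,N_{G-1}$. Group $g$ has a quantizer with $K_g\ge2$ levels and step $\Delta_g$. The steps are arbitrary positive reals. User $i\in\mathcal S_g$ holds an index vector $X_i\in\{0,\dots,K_g-1\}^m$, and the server wants
$$S=\sum_g\Delta_g\sum_{i\in\mathcal S_g}X_i .$$

A *protocol* has finitely valued keys $Z_0,Z_1,\dots,Z_N$. They are independent of the inputs and may be correlated in any way. User $i$ sends one message $Y_i=f_i(X_i,Z_i)$, which takes at most $2^{mR_i}$ values. The server's key $Z_0$ includes all public randomness, and its view is
$$V=(Z_0,Y_1,\dots,Y_N).$$

**Threat model.** The server is honest but curious, and computationally unbounded. As in [1], it does not collude with users, except in Theorem 5. Messages are seen only by the server. We do not consider dropouts or Byzantine users.

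### 3.2 Challenges

Suppose the server decodes $S$ exactly. It can replace $Y_i$ by every other possible message and decode again. If messages are short, it obtains a short list of sums, and the position of the true sum in that list is informative. For example, if the true sum is the largest one, user $i$ holds its largest input. Theorem 1 quantifies this attack.

Adding noise does not obviously help. Independent local noise must be large to give small leakage. Running a rate-$R$ protocol on a random $1/R$ fraction of the coordinates removes the expansion for one-bit updates, but multiplies the worst-case variance by about $R$. In both cases, the variance factor grows without bound as the leakage tends to zero.

### 3.3 Performance metrics

**Definition 1 (Leakage).** The leakage of user $i$ is $L_i=I(X_i;V)/m$.

**Remark 1.** The inference robustness $\delta$ of [1] counts the segments of a subset's average that can be decoded exactly. It does not register partial information, so we use Definition 1. Theorem 2(c) also bounds partial information about subset averages. We do not use [1, Theorem 1], which fails for some $G$. In the matrix printed there for $G=6$, the sum of groups $\{0,2,4\}$ is decodable in rows 1, 3 and 5, so $\delta\le1/2$ rather than $2/3$.

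For one-bit quantization, we take $m=1$ and rescale so that $X_i\in\{\pm1\}$ and $S=\sum_iX_i$. Vectors are handled coordinate by coordinate with independent keys.

**Definition 2 (Advantage and efficiency).** The *advantage* $a_i$ is the total variation distance between the laws of $V$ given $X_i=1$ and given $X_i=-1$. For uniform inputs, the *efficiency* is the fraction of the variance of $S$ that the view explains:
$$\eta=\frac1N\,\mathbb E\big[\mathbb E[S\mid V]^2\big].$$

We write $\bar a$ and $\bar L$ for averages over the users. We have $L_i\le a_i$, since the channel from $X_i$ to $V$ is a degraded erasure channel with erasure probability $1-a_i$. For uniform inputs, put $\phi_i=\mathbb E[X_i\mid V]$. Bayes' rule and the usual bounds on binary entropy give
$$a_i=\mathbb E|\phi_i|,\qquad \tfrac12\mathbb E\phi_i^2\le L_i\le\mathbb E\phi_i^2. \tag{1}$$

Suppose an estimate $\hat S(V)$ is unbiased with variance at most $\gamma N$ on every input. For uniform inputs, $\mathbb E[\hat SS]=N$ and $\mathbb E\hat S^2\le(1+\gamma)N$. By Cauchy–Schwarz,
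$$\eta\ge\frac1{1+\gamma}. \tag{2}$$

## 4 The proposed MatchSAg

We first describe the scheme. We then state the limit for exact aggregation, followed by the guarantees of the scheme and their converses. All proofs are in the Appendix.

### 4.1 MatchSAg for one-bit quantization

The scheme uses a bipartite graph. Its left vertices are *ports*, each of which carries one transmitted bit. Its right vertices are *slots*, each of which is a parity computed by the server.

**Lemma 1.** *Fix an integer $Q\ge2$ and $\epsilon\in(0,1)$. There is $c>0$ such that, for all large $n$, some bipartite graph with ports $\mathcal P$ and slots $\mathcal J$ has the following properties.*

1. *$|\mathcal P|=(Q-1)|\mathcal J|\le n$.*
2. *The edge set is a disjoint union of $t\ge n^{c/\log\log n}$ induced matchings $\mathcal M_1,\dots,\mathcal M_t$, all of the same size $r\ge(1-\epsilon)|\mathcal P|/Q$.*
3. *The ports are partitioned into bundles of size $Q$, and each matching covers at most one port of each bundle.*

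A *seat* is the set of $R$ ports owned by one user. For $R=1$, we take $Q=2$ and a seat is a single port. For $R\ge2$, we take $Q=R$ and a seat is a bundle.

**Step 1 (Public randomness).** Take as many disjoint copies of the graph as the $N$ users can fill. Assign users to seats uniformly at random. Give every slot $j$ an independent uniform sign $\rho_j$.

**Step 2 (Keys).** In each copy, independently choose a secret uniform $\theta\in\{1,\dots,t\}$. Call a vertex *matched* if $\mathcal M_\theta$ covers it. Give every unmatched port $u$ an independent uniform sign $y_u$. For each edge $(u,j)\in\mathcal M_\theta$, give the owner of $u$ the mask
$$k_u=\rho_j\prod_{u'\sim j,\ u'\ne u}y_{u'} .$$
Because $\mathcal M_\theta$ is induced, every port in this product is unmatched. Hence the mask does not depend on any input.

**Step 3 (Encoding).** A user with input $x_i$ sends $y_u=k_ux_i$ on its matched port, if it has one. On its other ports it sends the signs from Step 2. Users without a seat send uniform signs.

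**Step 4 (Decoding).** Let $\alpha N$ be the total number of matched ports, which does not depend on the secrets. The server computes
$$z_j=\rho_j\prod_{u\sim j}y_u,\qquad \hat S=\frac1\alpha\sum_jz_j ,$$
where the sum is over the slots of all copies.

**Lemma 2.** *Fix the seating, the secrets $\theta$ and the inputs. Each matched slot has $z_j$ equal to the input of the user matched to it. The transmitted signs and the values $z_j$ of the unmatched slots are jointly uniform.*

Thus the server can add up the slots without knowing whose input lies in which slot.

**Example 1.** Take three users with one port each, and the three slots $z_{ii'}=\rho_{ii'}y_iy_{i'}$. The graph is a 6-cycle, whose pairs of opposite edges are induced matchings. Under one of them, user 2 sends a random sign $y_2$, user 1 sends $x_1\rho_{12}y_2$, and user 3 sends $x_3\rho_{23}y_2$. Then $z_{12}=x_1$, $z_{23}=x_3$, and $z_{13}$ is a coin flip.

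For uniform inputs, $\phi_1=(z_{12}+z_{13})/3$, so $a_i=1/3$ and $\eta=4/9$. In a larger graph, $\phi_i$ averages over many slots and tends to zero, while $\eta$ stays bounded away from zero.

### 4.2 The limit of exact aggregation

**Assumption 1.** All entries of all updates are independent. Those in group $g$ have a law $P_g$ with full support on $\{0,\dots,K_g-1\}$ and variance $v_g$.

For $X\sim P_g$, define
$$\Lambda_g(R)=\inf\big\{I(X;X+W\mid T):\ H(X+W\mid T)\le R\big\}. \tag{3}$$
The infimum is over finitely valued pairs $(W,T)$ independent of $X$, with $W$ an integer. By time sharing through $T$, the function $\Lambda_g$ is convex. It is finite and nonincreasing on $[H(P_g),\infty)$, and so it is continuous for $R>H(P_g)$.

**Theorem 1 (Exact aggregation).** *Under Assumption 1, the following hold.*

*(a) If a protocol satisfies $H(S\mid V)\le m\epsilon$, then every user $i\in\mathcal S_g$ has*
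$$L_i\ge\Lambda_g(R_i+\epsilon)-\epsilon .$$

*(b) Let $R_g>H(P_g)$ for every $g$, and let $\epsilon>0$. For all large $m$, there is a protocol with rate $R_g$ in group $g$ that decodes $S$ with probability at least $1-\epsilon$ and has*
$$L_i\le\Lambda_g(R_g)+\frac{\log(N_gK_g)}{N_g}+\epsilon\qquad(i\in\mathcal S_g).$$

*(c) We have $\Lambda_g(R)>0$ for every $R$. As $R\to\infty$,*
$$\Lambda_g(R)=(1+o(1))\,\pi e\,v_g(\log e)\,4^{-R}.$$

**Remark 2.** By Fano's inequality, (a) applies with $\epsilon\to0$ when the users are fixed and the decoding error tends to zero. Hence $\{L_g\ge\Lambda_g(R_g)\text{ for all }g\}$ is the limiting rate–leakage region for rates above the entropies. The bound for a user does not involve the other users' rates, so fast users cannot bring a slow user below it.

**Remark 3.** Suppose HeteroSAg aggregates a segment among $s$ identically distributed users. This costs more than $\log s$ bits and leaks $(1+o(1))(\log e)/(2s)$ bits per coordinate (Appendix A). For a fixed quantizer, it therefore needs $\log(1/L)+O(1)$ bits to reach leakage $L$. The optimum is $\frac12\log(1/L)+O(1)$.

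### 4.3 Theoretical guarantees of MatchSAg

Let $\gamma_1=3$, and let $\gamma_R=1/(R-1)$ for $R\ge2$.

**Theorem 2 (Vanishing leakage at constant rate).** *Fix an integer $R\ge1$ and $\gamma>\gamma_R$. There are $c>0$ and $n_0$ such that, whenever $n_0\le n\le N$, MatchSAg with $R$ bits per user and a suitable graph has the following properties.*

*(a) For every input in $\{\pm1\}^N$, the estimate $\hat S$ is unbiased and has variance at most $\gamma N$.*

*(b) If the inputs are independent and all their means are at most $n^{-1/2}$ in absolute value, then every user has*
$$L_i\le a_i\le n^{-c/\log\log n}.$$

*(c) If the inputs are uniform, then for every fixed nonempty set $\mathcal B$ of users, the sum $S_{\mathcal B}=\sum_{i\in\mathcal B}X_i$ satisfies*
$$\frac{\operatorname{Var}\mathbb E[S_{\mathcal B}\mid V]}{\operatorname{Var}S_{\mathcal B}}\le\frac{|\mathcal B|}N+n^{-c/\log\log n}.$$

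**Remark 4.** One-bit stochastic quantization of inputs in $[-1,1]$ has worst-case variance $N$ in the sum. MatchSAg keeps the estimate unbiased and raises this bound to $(1+\gamma)N$. Part (b) leaves room for a real signal. With $n=\sqrt N$, the means may be as large as $N^{-1/4}$, while the average is estimated to within $O(N^{-1/2})$. In (c), the term $|\mathcal B|/N$ is exactly what the total sum alone explains.

The next results concern single-coordinate protocols with uniform inputs. In a protocol with one-bit messages, call a user *active* if, given its key, its message depends on its input. We call the protocol

- *flat* if, given $Z_0$, all transcripts $Y=(Y_1,\dots,Y_N)$ of positive probability are equally likely;
- *oblivious* if, given $Z_0$ and the set of active users, $Y$ is uniform on $\{\pm1\}^N$.

Oblivious protocols are flat, and MatchSAg with $R=1$ is oblivious. Neither class requires linear keys or a particular decoder.

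**Theorem 3 (Optimal accuracy).** *For uniform inputs, every flat one-bit protocol satisfies*
$$\eta\le\frac{1+3\bar a}4 .$$
*For every $a\in[0,1]$, there are flat one-bit protocols with $\bar a\to a$ and $\eta\to(1+3a)/4$ as $N\to\infty$.*

By (1) and (2), flat one-bit protocols with vanishing leakage need $\gamma\ge3-o(1)$. Thus $\gamma_1=3$ is optimal in this class.

**Theorem 4 (Optimal leakage).** *For $0<\eta<1/4$ and uniform inputs, let $L^*(N,\eta)$ be the infimum of $\bar L$ over oblivious one-bit protocols with efficiency at least $\eta$. Then*
$$\frac{\eta^2}{4096\,\mathrm{RS}(N,\eta/128)}\le L^*(N,\eta)\le\frac1{\mathrm{RS}(N,\sqrt\eta)} .$$

**Remark 5.** In this class, polynomially small leakage at some constant efficiency is possible if and only if $\mathrm{RS}(N,c)\ge N^{\Omega(1)}$ for some constant $c>0$. By [12], the class cannot match the $O(1/N)$ leakage of SecAgg at constant efficiency.

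**Theorem 5 (Collusion).** *Consider any single-coordinate protocol with uniform one-bit inputs, messages with at most $q\ge2$ values, and efficiency $\eta$. For $i\notin\mathcal T$, let $a_{i,\mathcal T}$ be the advantage when the keys of the users in $\mathcal T$ are added to the view. If $\mathcal T$ contains each user other than $i$ independently with probability $p\in(0,1]$, then*
$$\frac1N\sum_i\mathbb E_{\mathcal T}\,a_{i,\mathcal T}\ge\frac{p\,\eta}{q-1}.$$

**Remark 6 (Limitations).** MatchSAg does not hide the inputs jointly. By trying every $\theta$, the server can list $t$ candidates for the matched inputs of a copy. Its guarantee depends on the input distribution and is not differential privacy. It therefore does not replace the guarantee of HeteroSAg that only partial sums are revealed on every input. The leakage bound also decays too slowly to be useful at present system sizes.

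Table 1 compares the schemes.

**Table 1.** Uniform one-bit updates with no collusion.

| Scheme | Bits per coordinate | Added variance | Per-user leakage |
|---|---|---|---|
| SecAgg [2] | $\lceil\log(N+1)\rceil$ | $0$ | $\Theta(1/N)$ |
| HeteroSAg [1] | $R$ | $0$ | $\Theta(2^{-R})$ |
| Best exact protocol ($m\to\infty$, then $N\to\infty$) | $R>1$ | $0$ | $\Theta(4^{-R})$ |
| MatchSAg | $1$ | $\le(3+\epsilon)N$ | $\le N^{-c/\log\log N}$ |
| MatchSAg | fixed $R\ge2$ | $\le(\frac1{R-1}+\epsilon)N$ | $\le N^{-c/\log\log N}$ |

## 5 Conclusion

For exact one-round aggregation of long i.i.d. updates, the rate that HeteroSAg needs for a small per-user leakage can be asymptotically halved, and no more. For noisy aggregation of nearly balanced bits without collusion, the per-user leakage can vanish with no bandwidth expansion. We leave open whether Theorem 3 holds without flatness, and whether $\gamma_R$ is optimal for $R\ge2$.

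## Appendix A: Proof of Theorem 1

### A.1 Part (a)

Fix $i\in\mathcal S_g$ and let $U=(Z_0,(Y_j)_{j\ne i})$. Write $A=S/\Delta_g=X_i+W$. The pair $(U,W)$ is a function of the keys and the other inputs, so it is independent of $X_i$. Since $V=(U,Y_i)$,
$$H(A\mid U)\le H(Y_i)+H(A\mid V)\le m(R_i+\epsilon),$$
$$I(X_i;A\mid U)\le I(X_i;V)+H(A\mid V)\le m(L_i+\epsilon).$$

Let $T_k=(U,A_1,\dots,A_{k-1})$. The pair $(W_k,T_k)$ is independent of the entry $X_{ik}$. By the chain rule,
$$H(A\mid U)=\sum_kH(X_{ik}+W_k\mid T_k),$$
$$I(X_i;A\mid U)\ge\sum_kI(X_{ik};X_{ik}+W_k\mid T_k).$$

The variable $W_k$ need not be an integer. Its fractional part is a function of $A_k$ and is independent of $X_{ik}$ given $T_k$. We may therefore append this fractional part to $T_k$ and replace $W_k$ by $\lfloor W_k\rfloor$. This preserves the $k$-th mutual information and does not increase the $k$-th entropy.

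Finally, choose $k$ uniformly and append it to $T_k$. The resulting pair is admissible in (3) at rate $R_i+\epsilon$, and its objective value is at most $L_i+\epsilon$. ∎

### A.2 Part (b)

By continuity, for each $g$ there is a pair $(W,T)$ with
$$H(X+W\mid T)<R_g,\qquad I(X;X+W\mid T)\le\Lambda_g(R_g)+\epsilon .$$
Independently for each $i\in\mathcal S_g$, let the key $(W_i,T_i)$ consist of $m$ independent copies of this pair. Give the server all the $T_i$ and the total noise $\sum_g\Delta_g\sum_{i\in\mathcal S_g}W_i$.

User $i$ encodes $A_i=X_i+W_i$ with a rate-$R_g$ source code conditional on $T_i$. For large $m$, the server recovers all the $A_i$, and hence $S$, with probability at least $1-\epsilon$.

The total noise is determined by the $A_j$ and $S$. So the view is a function of $S$ and all the pairs $(A_j,T_j)$. Let $O_g=(A_j,T_j)_{j\in\mathcal S_g}$ and $S_g=\sum_{j\in\mathcal S_g}X_j$. The variables of different groups are independent, so for $i\in\mathcal S_g$,
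$$mL_i\le I(X_i;O_g,S_g)=I(X_i;A_i\mid T_i)+I(X_i;S_g\mid O_g).$$

The first term is at most $m(\Lambda_g(R_g)+\epsilon)$. Given $O_g$, the inputs of the group are independent. Therefore
$$\sum_{j\in\mathcal S_g}I(X_j;S_g\mid O_g)\le H(S_g)\le m\log(N_gK_g).$$
The terms on the left are equal by symmetry, which proves the bound. ∎

### A.3 Part (c)

We drop the index $g$. Let $\Sigma_k$ be a sum of $k$ independent copies of $X$, the first of which is $X$ itself. For a pair $(W,T)$ admissible at rate $R$ and independent of these copies, put
$$F(k)=H(W+\Sigma_k\mid T).$$
The increment $F(k)-F(k-1)$ equals $I(X;W+\Sigma_k\mid T)$, so it is nonincreasing in $k$ by data processing. Writing $I=I(X;X+W\mid T)$, we get
$$kI\ge F(k)-F(0),\qquad F(0)\le F(1)\le R. \tag{4}$$
Also $F(k)\ge H(\Sigma_k)$, so $\Lambda(R)\ge(H(\Sigma_k)-R)/k$. This is positive for large $k$.

**Comparison with a Gaussian.** Let $\Gamma_k$ be Gaussian with the mean and variance of $\Sigma_k$. Let $\zeta$ be an independent uniform variable on $[0,1)$, and put $B_k=\lfloor\Gamma_k+\zeta\rfloor$.

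For a bounded integer variable of maximal span 1, the local limit theorem [17] states that $\mathbb P(\Sigma_k=j)$ differs from the density of $\Gamma_k$ at $j$ by $O(1/k)$, uniformly in $j$. The same holds for $\mathbb P(B_k=j)$, which is a weighted average of this density over $[j-1,j+1]$. Both laws have mass $O(1/k)$ outside an interval of length $O(\sqrt{k\log k})$. Their total variation distance is therefore $d_k=O(\sqrt{(\log k)/k})$.

Couple them, independently of $(W,T)$, so that $D=\Sigma_k-B_k$ is nonzero with probability $d_k$. We have $\mathbb ED^2=O(k)$, and an integer variable with second moment $b$ has entropy $O(\log(b+2))$. Conditioning on whether $D=0$ gives
$$\epsilon_k:=H(D)=O\big(d_k\log(k/d_k)\big)\to0 .$$
The sequence $\epsilon_k$ does not depend on $(W,T)$.

With $h$ denoting differential entropy,
$$F(k)+\epsilon_k\ge H(W+B_k\mid T)\ge h(W+\zeta+\Gamma_k\mid T)\ge\tfrac12\log\big(4^{F(0)}+2\pi evk\big). \tag{5}$$
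The second step uses $H(\lfloor\xi\rfloor)\ge h(\xi)$. The third applies the entropy power inequality for each value of $T$, then Jensen's inequality, and uses $h(W+\zeta\mid T)=F(0)$.

**Lower bound.** By (4) and (5),
$$\Lambda(R)\ge\frac1k\Big[\tfrac12\log\big(1+2\pi evk\,4^{-R}\big)-\epsilon_k\Big].$$
Take $k=\lceil s4^R\rceil$, let $R\to\infty$, and then let $s\to0$. This gives $\liminf4^R\Lambda(R)\ge\pi ev\log e$.

**Upper bound.** Combine (5) for $W=0$ with the maximum-entropy bound $H(\Sigma_k)\le\frac12\log(2\pi e(vk+\frac1{12}))$. This gives
$$H(\Sigma_k)=\tfrac12\log(2\pi evk)+o(1).$$
By monotonicity, the $k$-th increment of this sequence lies between the average of the next $\lceil sk\rceil$ increments and the average of the previous $\lceil sk\rceil$. Letting $k\to\infty$ and then $s\to0$ gives
$$I(X;\Sigma_k)=(1+o(1))\frac{\log e}{2k}.$$
Take the largest $k$ with $H(\Sigma_k)\le R$, so that $k\sim4^R/(2\pi ev)$. The choice $W=\Sigma_k-X$ in (3) proves the upper bound. ∎

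## Appendix B: Proof of Lemma 1

**Directions.** Let $s=\lceil4^{Q/\epsilon}\rceil$. For a positive integer $w$, let $d=\lfloor\epsilon w/Q\rfloor$. A word in $\{1,\dots,s\}^w$ agrees in more than $d$ positions with at most $2^ws^{w-d-1}$ words. Since $s^{d+1}\ge4^w$, a greedy choice gives $t=2^w$ words, any two of which agree in at most $d$ positions.

Replace each letter by the corresponding unit vector of length $s$. This gives $v_1,\dots,v_t\in\{0,1\}^{sw}$ with
$$\langle v_\theta,v_\theta\rangle=w,\qquad 0\le\langle v_\theta,v_{\theta'}\rangle\le d\quad(\theta\ne\theta'),\qquad\langle\mathbf e,v_\theta\rangle=1,$$
where $\mathbf e$ is the indicator vector of the first $s$ coordinates.

**The graph.** Let $\mathcal J=\mathbb Z_{Qw}^{sw}$ and $\mathcal P=\mathcal J\times\{1,\dots,Q-1\}$. Let $\ell_\theta(u)\in\{0,\dots,Qw-1\}$ be the residue of $\langle u,v_\theta\rangle$. The graph is the union of the edge sets
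$$\mathcal M_\theta=\big\{\big((u,b),\,u+bv_\theta\big):\ \ell_\theta(u)<w-Qd\big\}.$$

- *Matching.* The slot $u+bv_\theta$ of an edge of $\mathcal M_\theta$ has $\ell_\theta$-value in $[bw,(b+1)w)$. So the slot determines $b$, and then $u$.
- *Disjointness.* For $\theta\ne\theta'$ and $0<b<Q$, we have $bv_\theta\ne bv_{\theta'}$ in $\mathcal J$.
- *Inducedness.* Let $(u,b)$ be covered by $\mathcal M_\theta$. Any other edge at this port ends at some $u+bv_{\theta'}$, whose $\ell_\theta$-value is less than $w-Qd+bd\le w$. Every slot covered by $\mathcal M_\theta$ has $\ell_\theta$-value at least $w$.
- *Size.* The map $\ell_\theta$ takes all values equally often. Hence $|\mathcal M_\theta|=|\mathcal P|(w-Qd)/(Qw)\ge(1-\epsilon)|\mathcal P|/Q$.
- *Bundles.* Take the sets $\{(u+jw\mathbf e,b):0\le j<Q\}$. On each of them, the values of $\ell_\theta$ are spaced $w$ apart, so only one is below $w$.

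Choose the largest $w$ with $(Q-1)(Qw)^{sw}\le n$. Then $w=\Omega(\log n/\log\log n)$, which gives the bound on $t$. ∎

## Appendix C: Proofs of Lemma 2 and Theorem 2

### C.1 Proof of Lemma 2

If $(u,j)\in\mathcal M_\theta$ and user $i$ owns $u$, then $z_j=k_uy_u=x_i$.

The signs of unmatched ports and unseated users are independent and uniform. Given these, the sign of each matched port contains its own independent uniform factor $\rho_j$. Given all transmitted signs, each unmatched slot contains its own factor $\rho_j$, which occurs in no message. This proves joint uniformity. ∎

We note two consequences. First, $(y,\rho)$ and $(y,z)$ determine each other. Given the seating, $y$ is independent of the inputs, the secrets and $z$ taken together. So we may take the view to be the seating and $z$.

Second, suppose the inputs are uniform. Even given $\rho$, the seating and the secrets $\theta$, each matched port contains its own uniform factor $X_i$. Hence the scheme with $R=1$ is oblivious.

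### C.2 Proof of Theorem 2

Use the graph of Lemma 1 with a small constant $\epsilon$ and with $\lfloor\epsilon n\rfloor$ in place of $n$. At most $\epsilon N$ users are left without a seat.

**Part (a).** Let $\beta=r/|\mathcal J|$ be the fraction of matched slots.

- For $R=1$, we have $\alpha\ge(1-\epsilon)^2/2$ and $\beta\ge(1-\epsilon)/2$.
- For $R\ge2$, we have $\alpha\ge(1-\epsilon)^2$ and $\beta\ge(1-\epsilon)(R-1)/R$.

In both cases, $\alpha\beta\ge(1-\epsilon)^3/(1+\gamma_R)$.

The matched users form a uniformly random set of size $\alpha N$. By Lemma 2, $\sum_jz_j$ is the sum of their inputs and of $\alpha N(1/\beta-1)$ independent uniform signs. So $\hat S$ is unbiased. The variance formula for sampling without replacement gives
$$\operatorname{Var}\hat S\le\frac N\alpha\Big[(1-\alpha)\frac N{N-1}+\frac1\beta-1\Big]\le\frac{N^2}{N-1}\Big(\frac1{\alpha\beta}-1\Big).$$
This is at most $\gamma N$ when $\epsilon$ is small and $n_0$ is large.

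**Part (b).** Fix the seating. An unseated user leaks nothing. For a seated user $i$, only its own copy matters, because the copies are independent.

Let $\mu_{i'}=\mathbb EX_{i'}$. Let $j_\theta(i')$ be the slot matched to user $i'$ by $\mathcal M_\theta$, when there is one. Put
$$h_\theta(z)=\prod_{i'\ne i\text{ matched by }\mathcal M_\theta}\big(1+\mu_{i'}z_{j_\theta(i')}\big).$$
Given $\theta$ and $X_i=x$, the density of $z$ with respect to the uniform law is $h_\theta\cdot(1+xz_{j_\theta(i)})$ if $i$ is matched, and $h_\theta$ otherwise. With norms taken under the uniform law, the advantage for this seating is $\|D\|_1$, where
$$D=\frac1t\sum_{\theta:\ i\text{ matched}}h_\theta\,z_{j_\theta(i)} . \tag{6}$$
Each summand has squared $L^2$ norm $\prod_{i'}(1+\mu_{i'}^2)\le(1+1/n)^n\le e$.

Suppose $\theta\ne\theta'$ cover the same port $u$ of user $i$, and put $j=j_\theta(i)$. Edge-disjointness gives $j\ne j_{\theta'}(i)$. Since $j$ is adjacent to $u$ and $\mathcal M_{\theta'}$ is induced, $\mathcal M_{\theta'}$ does not cover $j$. So $z_j$ occurs in neither $h_\theta$ nor $h_{\theta'}z_{j_{\theta'}(i)}$, and the two summands are orthogonal.

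The degrees of the $R$ ports of user $i$ sum to at most $t$. Grouping (6) by port gives
$$\|D\|_1\le\|D\|_2\le\frac1t\sum_u\sqrt{e\deg u}\le\sqrt{eR/t}. \tag{7}$$
Averaging over the seating proves (b), for a suitable $c$ and large $n_0$.

**Part (c).** For uniform inputs, $h_\theta=1$ and $z$ is uniform. Thus $\phi_i=D$, and (7) holds without the factor $e$:
$$\mathbb E\phi_i^2\le R/t\quad\text{for every seating}. \tag{8}$$

Let $P_{\sigma j}$ be the probability that seat $\sigma$ is matched to slot $j$. Add zero rows for the unseated users, so that the seating is a uniform bijection. The user in seat $\sigma$ has $\phi_i=\sum_jP_{\sigma j}z_j$.

The matrix $C=PP^{\mathsf T}$ is nonnegative, and its diagonal entries are at most $R/t$ by (8). All row and column sums of $P$ are at most 1. Hence
$$\sum_{\sigma,\sigma'}C_{\sigma\sigma'}=\sum_j\Big(\sum_\sigma P_{\sigma j}\Big)^2\le N .$$
Averaging over the seating gives
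$$\mathbb E\Big(\sum_{i\in\mathcal B}\phi_i\Big)^2\le|\mathcal B|\frac Rt+\frac{|\mathcal B|(|\mathcal B|-1)}{N-1}.$$
Divide by $\operatorname{Var}S_{\mathcal B}=|\mathcal B|$ and use $(|\mathcal B|-1)/(N-1)\le|\mathcal B|/N$. ∎

## Appendix D: Proof of Theorem 3

Both $\eta$ and $\bar a$ are averages over $Z_0$, so we may fix $Z_0$. Let $Z=(Z_1,\dots,Z_N)$, and let $\mathcal A$ be its set of active users. Given $Z$, the transcript is uniform on a subcube $C_Z\subseteq\{\pm1\}^N$ with free coordinates $\mathcal A$.

For $i\in\mathcal A$, write $X_i=k_iY_i$, where the sign $k_i$ is determined by $Z$. Set $k_i=0$ for $i\notin\mathcal A$. Then $\mathbb E[X_i\mid Z,Y]=k_iY_i$ for all $i$.

Draw $Z'$ from the law of $Z$ given $Y$, conditionally independently of $Z$. Primes denote the corresponding quantities for $Z'$. We have
$$\mathbb P(z,z',y)=\frac{\mathbb P(z)\mathbb P(z')\,\mathbb P(y\mid z)\,\mathbb P(y\mid z')}{\mathbb P(y)} .$$
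By flatness, this is constant in $y$ on $C_z\cap C_{z'}$. So, given $(Z,Z')$, the transcript is uniform on a subcube with free coordinates $J=\mathcal A\cap\mathcal A'$.

In particular, $b=\sum_{i\notin J}k_iY_i$ and $b'=\sum_{i\notin J}k_i'Y_i$ are functions of $(Z,Z')$. Therefore
$$\eta N=\mathbb E\Big[\Big(\sum_ik_iY_i\Big)\Big(\sum_ik_i'Y_i\Big)\Big]=\mathbb E[bb']+\sum_i\mathbb E[k_ik_i'],$$
$$\mathbb E|\mathcal A|=\mathbb E\Big(\sum_ik_iY_i\Big)^2=\mathbb Eb^2+\mathbb E|J| .$$

By symmetry and Cauchy–Schwarz, $\mathbb E[bb']\le\mathbb Eb^2$. Let $p_i=\mathbb P(i\in\mathcal A\mid Y)$. Conditional independence gives $\mathbb E|J|=\sum_i\mathbb Ep_i^2$ and $\mathbb E[k_ik_i']=\mathbb E\phi_i^2$. Thus
$$\eta N\le\sum_i\mathbb E\big[p_i(1-p_i)+\phi_i^2\big].$$

If $|\phi_i|\le1/2$, the bracket is at most $\frac14+\frac12|\phi_i|$. Otherwise $p_i\ge|\phi_i|>1/2$, and the bracket is at most $|\phi_i|(1-|\phi_i|)+\phi_i^2=|\phi_i|$. In both cases it is at most $\frac14+\frac34|\phi_i|$. The bound now follows from (1).

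For attainability, toss a public coin. With probability $a$, the users send their inputs in the clear. Otherwise they run MatchSAg with $R=1$, $n=N$, and $\gamma$ decreasing to 3 sufficiently slowly. This protocol is flat. Theorem 2 and (2) give $\bar a\to a$ and $\liminf\eta\ge a+(1-a)/4$, which matches the bound. ∎

## Appendix E: Proof of Theorem 4

### E.1 Upper bound

Run Steps 1–3 with $R=1$ on one copy of a graph attaining $t=\mathrm{RS}(N,\sqrt\eta)$. The proofs of Lemma 2 and (8) do not need matchings of equal size. So the protocol is oblivious, and $L_i\le1/t$ by (1).

The statistic $F=\sum_jz_j$ satisfies $\mathbb EF^2=N$ and $\mathbb E[FS]=\mathbb E|\mathcal M_\theta|\ge\sqrt\eta\,N$. By Cauchy–Schwarz, the efficiency is at least $\eta$.

### E.2 Lower bound

We construct a graph whose slots are Fourier characters of the optimal estimator.

**Fixing the server's key.** Let $\lambda=\frac1N\sum_i\mathbb E\phi_i^2$, so that $0<\lambda\le2\bar L$. Let $\eta_1$ and $\lambda_1$ be the efficiency and the value of $\lambda$ conditional on $Z_0$. The mean of $\eta_1-\eta\lambda_1/(2\lambda)$ is at least $\eta/2$. So we can fix a value of $Z_0$ for which
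$$\eta_1\ge\frac\eta2,\qquad\frac{\eta_1}{\lambda_1}\ge\frac\eta{2\lambda}. \tag{9}$$

**Fourier expansion.** Now $Y$ is uniform and independent of the active set $\mathcal A$. Let
$$g_{i,A}(y)=\mathbb E[X_i\mid Y=y,\ \mathcal A=A],$$
so that $\phi_i=\mathbb E_{\mathcal A}\,g_{i,\mathcal A}$ and $|g_{i,A}|\le1$.

If $i\notin A$, then $g_{i,A}=0$. Given $\mathcal A=A$, the posterior law of the keys depends only on the coordinates of $y$ outside $A$. So for $i\in A$, the function $g_{i,A}$ is $y_i$ times a function of those coordinates. In both cases, the Fourier coefficient $\hat g_{i,A}(B)$ vanishes unless $B\cap A=\{i\}$.

Let $F=N^{-1/2}\sum_i\phi_i$. Then $\omega(B)=\hat F(B)^2/\eta_1$ is a probability distribution on sets $B$, and
$$\eta_1=N^{-1/2}\sum_{B,i}\hat F(B)\hat\phi_i(B). \tag{10}$$

**Light pairs.** Put $\tau=4\lambda_1/\eta_1$. Call $(B,i)$ *light* if $\mathbb P(B\cap\mathcal A=\{i\})\le\tau$, and *heavy* otherwise. Each $B$ lies in at most $1/\tau$ heavy pairs. By Cauchy–Schwarz, the heavy pairs contribute at most
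$$N^{-1/2}\sqrt{\eta_1/\tau}\,\sqrt{N\lambda_1}=\eta_1/2$$
to (10).

Let $\mathcal F(i,A)$ be the family of sets $B$ such that $(B,i)$ is light and $B\cap A=\{i\}$. Put $\xi=N\omega(\mathcal F(i,\mathcal A))$, where $i$ is uniform and independent of $\mathcal A$. Applying Cauchy–Schwarz to the light part of (10) gives
$$\frac{\eta_1}2\le N^{-1/2}\,\mathbb E_{\mathcal A}\sum_i\sum_{B\in\mathcal F(i,\mathcal A)}\hat F(B)\hat g_{i,\mathcal A}(B)\le\sqrt{\eta_1}\;\mathbb E\sqrt\xi .$$
For fixed $A$, the families $\mathcal F(i,A)$ are disjoint, so $\mathbb E\xi\le1$. Hence
$$\frac{\eta_1}4\le\big(\mathbb E\sqrt\xi\big)^2\le\mathbb E\min(\xi,1)\;\mathbb E\max(\xi,1)\le2\,\mathbb E\min(\xi,1). \tag{11}$$

**The graph.** Let $t=\lceil1/(2\tau)\rceil$. Independently sample $B_1,\dots,B_N$ from $\omega$ and $A_1,\dots,A_t$ from the law of $\mathcal A$. For each pair $(i,s)$, find the first $j$, if any, with $B_j\in\mathcal F(i,A_s)$. Put the edge $(i,j)$ in $\mathcal M_s$, unless $B_j\cap A_{s'}=\{i\}$ for some $s'\ne s$.

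Each $\mathcal M_s$ is a matching, because $B_j\cap A_s$ determines the partner of $j$. The exclusion rule makes the matchings edge-disjoint. Every edge $(i,j)$ of their union has $i\in B_j$. If $\mathcal M_s$ covers both $i$ and $j$, then $i\in B_j\cap A_s$, so $i$ is the partner of $j$ in $\mathcal M_s$. Thus the matchings are induced.

**Counting.** Given $(i,A_s)$, a suitable $j$ exists with probability at least $1-e^{-\xi}\ge\frac12\min(\xi,1)$. Since $(B_j,i)$ is light, the edge is then excluded with probability at most $(t-1)\tau\le\frac12$. By (11),
$$\mathbb E|\mathcal M_s|\ge\eta_1N/32 .$$
Fix an outcome in which the average size is at least this large. No matching has more than $N$ edges, so at least $\eta_1t/64$ of them have at least $\eta_1N/64$ edges. Keep only these. By (9) and $t\ge\eta_1/(8\lambda_1)$,
$$\mathrm{RS}(N,\eta/128)\ge\frac{\eta_1^2}{512\lambda_1}\ge\frac{\eta^2}{2048\lambda}\ge\frac{\eta^2}{4096\bar L}.$$
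∎

## Appendix F: Proof of Theorem 5

Let $F=\mathbb E[S\mid V]$, so that $\mathbb EF^2=\sum_i\mathbb E[FX_i]=\eta N$. Given all the keys $Z=(Z_0,\dots,Z_N)$, the variable $F$ is a function of the inputs. Let $\hat F_Z(B)$ be its Fourier coefficients, and define
$$D_{i,\mathcal T}=\sum_{B\ni i,\ B\cap\mathcal T=\emptyset}\hat F_Z(B)\prod_{j\in B\setminus\{i\}}X_j .$$
Then $\mathbb ED_{i,\mathcal T}=\mathbb E[FX_i]$. Since $kp(1-p)^{k-1}\le1$ for every $k\ge1$,
$$\sum_i\mathbb E_{\mathcal T}\,\mathbb ED_{i,\mathcal T}^2=\mathbb E\sum_{B\ne\emptyset}|B|(1-p)^{|B|-1}\hat F_Z(B)^2\le\frac{\eta N}p. \tag{12}$$

Fix $i$ and $\mathcal T$. Let $U$ consist of $Z_0$, the keys of $\mathcal T$, and the messages of the users outside $\mathcal T\cup\{i\}$. The keys of $\mathcal T$ determine those users' messages on every input. So the average of $F$ over the inputs of $\mathcal T$ is a function $\Psi_U(Y_i)$. With $y^\pm=f_i(\pm1,Z_i)$,
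$$D_{i,\mathcal T}=\tfrac12\big(\Psi_U(y^+)-\Psi_U(y^-)\big).$$

Let $d_U$ be the total variation distance between the laws of $y^+$ and $y^-$ given $U$. The triple $(U,y^-,y^+)$ is independent of $X_i$. Hence $\mathbb Ed_U$ is the advantage of an observer who sees $(U,Y_i)$, and it is at most $a_{i,\mathcal T}$.

Given $U$, regard the joint law of $(y^-,y^+)$ as a flow on the directed edges $y^-\to y^+$ between the $q$ messages. Its net inflow at each vertex is the difference of the two marginals. It therefore decomposes into cycles and simple paths, where the paths have total weight $d_U$.

Cycles contribute nothing to $\mathbb E[D_{i,\mathcal T}\mid U]$. The paths form a subflow whose total edge mass is at most $(q-1)d_U$. Cauchy–Schwarz on this subflow gives
$$\mathbb E[D_{i,\mathcal T}\mid U]\le\sqrt{(q-1)d_U}\;\sqrt{\mathbb E[D_{i,\mathcal T}^2\mid U]} .$$

Average over $U$ and $\mathcal T$, sum over $i$, and apply Cauchy–Schwarz with (12). This gives
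$$\eta N\le\Big((q-1)\sum_i\mathbb E_{\mathcal T}\,a_{i,\mathcal T}\Big)^{1/2}\Big(\frac{\eta N}p\Big)^{1/2},$$
which is the claimed bound. ∎
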